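# Lower Bounds for Score-Based Causal Structure Learning in the Presence of Latent Variables and Selection Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the cost of learning a causal maximal ancestral graph (MAG) when latent variables and selection bias may be present. Known query lower bounds apply to constraint-based methods, which see only whether a conditional independence (CI) holds. They leave open whether score-based and hybrid methods, which also see the strength of each dependence, can be fundamentally faster. We let an algorithm query the exact entropy of any set of variables, and show that on several standard graph classes this gives at most a polynomial advantage in the worst case. Our main tool is a masking theorem, which constructs faithful distributions whose entropy on a prescribed family of sets depends only on the size of the set. It follows that MAGs with $n$ vertices and maximum degree $d$ require $n^{d/2-O(1)}$ entropy queries with latent variables, and $n^{d-O(1)}$ with selection bias as well. We also show that no such algorithm avoids the exponential factor in the cost of L-MARVEL, and we give bounds for DAGs with small cliques. These conclusions are not automatic: on another class of DAGs, $O(\sqrt n)$ entropies suffice while $2^{\Omega(\sqrt n)}$ CI tests are necessary.

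## 1 Introduction

Causal structure learning asks for the graph underlying an observed distribution. When some variables are unmeasured, or the sample is selected on others, the independences among the observed variables are described by a MAG [16]. The goal is then to recover its Markov equivalence class.

Two families of methods dominate. Constraint-based methods [17] ask whether conditional independences hold. Score-based and hybrid methods [4, 12, 20] use numerical quantities, such as likelihoods or conditional mutual information, to guide a search.

The cost of constraint-based methods has been studied in detail. Akbari, Mokhtarian, Ghassami and Kiyavash [2] introduced L-MARVEL, which performs $O(n^2+n\Delta^2 2^{\Delta})$ tests when the undirected part of the MAG is chordal. Here $\Delta=\Delta^+_{\rm in}$ counts the parents, neighbors, district and district parents of a vertex. They also proved that every constraint-based method needs $\Omega(n^2+n\Delta2^{\Delta})$ tests. Since a district can be large in a graph of small degree $d$, this upper bound is incomparable with the $O(n^{2d+4})$ tests of FCI+ [7]. For DAGs, there are upper bounds in terms of the clique number [14] and of the largest undirected clique $s$ of the essential graph [8], and lower bounds of order $2^{\Omega(s)}$ [8, 22].

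All of these lower bounds use the fact that a test returns only "dependent" or "independent". A score might instead reveal that a set is *nearly* separating, and so lead a search to a separator that tests would have to guess. Claassen et al. [7] raise the question of efficient score-based discovery. The NP-hardness theorem of [5] allows an information oracle, but it concerns fitting a Bayesian network to a distribution that no DAG on the observed variables represents faithfully. We therefore ask: **for faithful distributions, can the values of scores overcome the barriers that CI tests face?**

Scores cannot be assigned freely. For instance, $X\to Y\to Z$ forces $I(X;Z)<I(X;Y)$, the kind of inequality behind the Chow–Liu algorithm [6]. A lower bound must construct actual distributions that satisfy all such inequalities and still hide the graph. We make the following contributions.

- We prove a masking theorem (Theorem 1). Under a graphical condition on a family of sets, some faithful distribution gives each set in the family an entropy that depends only on its size.
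- We derive the lower bounds in Table 1 (Theorems 2–4). They hold for adaptive randomized algorithms with exact entropies and unlimited computation. In each row, the number of CI tests is at most a fixed polynomial in $n$ and the number of entropies required.
- We show that the degree bound without selection persists, for deterministic algorithms, when each variable has $O(d\log n)$ bits (Proposition 1).
- We exhibit a class on which entropies are exponentially more useful than CI tests (Proposition 2). Thus no general reduction transfers lower bounds from tests to scores.

**Table 1.** The parameters $d,s,\omega$ are fixed, and $\tilde\Omega$ hides powers of $\log n$.

| Class | CI tests that suffice | Entropies required (this paper) |
|---|---|---|
| Degree $\le d$, latent and selection variables | $O(n^{2d+4})$ [7] | $\tilde\Omega(n^{d-5})$ |
| Degree $\le d$, latent variables only | $O(n^{2d+4})$ [7] | $\tilde\Omega(n^{\lceil d/2\rceil-2})$ |
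| $\Delta^+_{\rm in}\le\Delta$, chordal undirected part | $O(n^2+n\Delta^22^\Delta)$ [2] | $\Omega(2^\Delta/\Delta)$ |
| MAGs of treewidth two | $O(n^22^n)$ (all tests) | $\Omega(2^n/n)$ |
| DAGs with undirected cliques of size $\le s$ | $n^{O(s)}$ [8] | $\tilde\Omega(n^{s-1})$ |
| DAGs with clique number $\le\omega$ | $O(n^{\omega+2})$ [14] | $\tilde\Omega(n^{\lfloor\omega/2\rfloor-1})$ |

Several ingredients are classical. Placing parities along active paths and taking products to obtain faithfulness goes back to Geiger and Pearl [9]. Shared bits and parities are standard building blocks for entropy functions [18, 21], and the sets that can support a parity in a MAG are closely related to the parametrizing sets of [3, 11]. Hiding a structure behind a function of cardinality is a familiar strategy for submodular value oracles [10, 19]. Our contribution is to carry out this strategy exactly, within a sparse causal model and without losing faithfulness.

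Section 2 describes the problem. Section 3 presents the masking theorem, and Section 4 applies it. Proofs are in the appendices.

## 2 Preliminaries and problem description

### 2.1 Terminology

A mixed graph has at most one edge between two vertices, of type $\to$, $\leftrightarrow$ or $-$. The ends of a bidirected edge are *spouses*, and the ends of an undirected edge are *neighbors*. The *degree* of a vertex counts edges of all types. We write $\mathit{Anc}(\mathbf X)$ for the vertices with a directed path to $\mathbf X$, including $\mathbf X$ itself.

An interior vertex of a path is a *collider* if both of its edges on the path have an arrowhead at it. A path is *m-connecting* given $\mathbf Z$ if its colliders lie in $\mathit{Anc}(\mathbf Z)$ and its other vertices lie outside $\mathbf Z$. Two vertices are *m-separated* by $\mathbf Z$ if no such path joins them.

A mixed graph is *ancestral* if it has no directed cycle, no vertex is an ancestor of one of its spouses, and no vertex with a neighbor receives an arrowhead. It is a *MAG* if, in addition, every non-adjacent pair is m-separated by some set. MAGs with the same m-separations are *Markov equivalent*, and an equivalence class is represented by a partial ancestral graph (PAG). For a DAG, the parameter $\Delta^+_{\rm in}$ of [2] is the maximum number of parents.

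The *canonical DAG* $\mathcal G$ of a MAG $\mathcal M$ over $\mathbf O$ replaces each $X\leftrightarrow Y$ by $X\leftarrow L\to Y$, and each $X-Y$ by $X\to S\leftarrow Y$. The new vertices form the latent set $\mathbf L$ and the selection set $\mathbf S$. We use two facts from [16].

- **(F1)** An ancestral graph is a MAG if no two non-adjacent vertices are joined by an *inducing path*, that is, a path whose interior vertices are all colliders and ancestors of an endpoint.
- **(F2)** Marginalizing $\mathbf L$ and conditioning on $\mathbf S$ in $\mathcal G$ gives $\mathcal M$. In particular, $\mathbf Z$ m-separates $X,Y$ in $\mathcal M$ if and only if $\mathbf Z\cup\mathbf S$ does so in $\mathcal G$.

### 2.2 Problem description

A *system* on $\mathcal M$ is a structural equation model on $\mathcal G$ with independent noises and finitely valued variables. Its *observed distribution* is the law of $\mathbf O$ given $\mathbf S=0$, an event assumed to have positive probability. The system is *faithful* if the CI relations of its joint and observed distributions are exactly the m-separations of $\mathcal G$ and $\mathcal M$, respectively. Faithful systems are instances of the nonparametric model of [2].

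Let $n=|\mathbf O|$. A *score-based algorithm* adaptively chooses nonempty sets $\mathbf T\subseteq\mathbf O$ and receives their exact entropies $H(\mathbf T)$, in bits, under the observed distribution. This access covers the following.

- Every CI test, including tests between sets, and every conditional mutual information. Each costs four queries.
- The population log-likelihood $-H(X\mid\mathbf P)$ of any candidate parent set $\mathbf P$, which costs two queries.
- The entropy terms from which the MAG scores of [3, 12] are assembled.

Complexity penalties depend only on alphabet sizes, and all our variables can be regarded as having one common alphabet.

The *score complexity* of a class of MAGs is the least worst-case number of queries of an algorithm that outputs the correct PAG with probability at least $2/3$, on every faithful system on every MAG in the class. The algorithm knows the class and may use unlimited computation.

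We mostly use *linear* systems, in which each variable is a vector over $\mathbb F_2$ that depends linearly on its parents and on private uniform bits. Their distributions are uniform on subspaces, so their entropies are integers. The *product* of systems on $\mathcal M$ runs them independently and concatenates their values at each vertex. It is again a system on $\mathcal M$, and entropies add.

## 3 Masking the scores

We start from a faithful system and correct its entropies one set at a time, by taking products with auxiliary systems. Small sets and large sets are corrected in opposite orders. Below, $[\cdot]$ denotes an indicator.

### 3.1 Correcting small sets

**Definition 1 (Avoidable).** A set $\mathbf W\subsetneq\mathbf O$ is *avoidable* if some vertex reaches every vertex of $\mathbf O\setminus\mathbf W$ by paths in $\mathcal M$ that avoid $\mathbf W$ and whose edges are undirected or point forward.

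One random bit can be distributed along these paths to every variable outside $\mathbf W$.

**Lemma 1.** *If $\mathbf W$ is avoidable, some linear system on $\mathcal M$ has $H(\mathbf T)=1-[\mathbf T\subseteq\mathbf W]$ for every $\mathbf T$.*

Apart from a constant, this changes the entropy of $\mathbf W$ and of no other set of equal or larger size.

### 3.2 Correcting large sets

For a large set $\mathbf W$, we want a dependence that appears only when all of $\mathbf W$ is observed. We route a parity through the graph so that it can be detected elsewhere only by intercepting an entire cut.

**Definition 2 (Carrier).** Let $\mathbf W\subseteq\mathbf O$ with $|\mathbf W|\ge2$. A *carrier* for $\mathbf W$ is a connected subgraph $\Gamma$ of $\mathcal G$ that contains $\mathbf W$ and whose sinks all lie in $\mathbf W\cup\mathbf S$. For $\mathbf T\subseteq\mathbf O$, obtain $\Gamma_{\mathbf T}$ by deleting the edges whose tail is in $\mathbf T$ and the sources of $\Gamma$ that lie in $\mathbf T$. We say that $\mathbf T$ *cuts* $\Gamma$ if $\Gamma_{\mathbf T}$ is disconnected. Connectivity ignores edge directions.

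**Lemma 2.** *Suppose $\mathcal G$ has at most $N$ vertices and $\Gamma$ is a carrier for $\mathbf W$. Some linear system on $\mathcal M$ has*

$$H(\mathbf T)=\sum_{X\in\mathbf T}a(X)-\rho(\mathbf T)\qquad\text{for every }\mathbf T,$$

*where $a$ and $\rho$ take values in $\{0,\dots,N\}$, and $\rho(\mathbf T)=[\mathbf W\subseteq\mathbf T]$ whenever $\mathbf T$ does not cut $\Gamma$.*

### 3.3 The masking theorem

**Definition 3 (Opaque).** Let $0\le t\le n$. A family $\mathcal F$ of nonempty subsets of $\mathbf O$ is *$t$-opaque* if

1. every $\mathbf W\in\mathcal F$ with $|\mathbf W|\le t$ is avoidable, and
2. every $\mathbf W\in\mathcal F$ with $|\mathbf W|>\max(t,1)$ has a carrier that is cut by no $\mathbf T\in\mathcal F$ with $|\mathbf T|\le|\mathbf W|$.

**Theorem 1 (Masking).** *For every $N$ there are integers $h,\Lambda$ with the following property. Let $\mathcal M$ be a MAG whose canonical DAG has at most $N$ vertices, and let $\mathcal F$ be $t$-opaque. Then some faithful linear system on $\mathcal M$ satisfies*

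$$H(\mathbf T)=\alpha+h|\mathbf T|-\gamma(|\mathbf T|)\qquad\text{for all }\mathbf T\in\mathcal F.$$

*Here $\alpha$ is a constant, equal to zero if $t=0$, and*

$$\gamma(j)=\begin{cases}\Lambda^{t+1-j},&j\le t,\\ \Lambda^{j-t},&j>t.\end{cases}$$

The equality is exact, so extra numerical precision does not help the learner. If most sets belong to $\mathcal F$, most queries say nothing about which variable occupies which position in the graph.

**Corollary 1.** *Suppose the skeleton of $\mathcal M$ is not regular, and some $t$-opaque family contains at least a fraction $1-\delta$ of the $j$-subsets of $\mathbf O$ for each $1\le j\le n$. Every class containing all relabelings of $\mathcal M$ has score complexity at least $1/(3\delta)$.*

Replacing entropy by another divergence does not help either. In a linear system, the ratio $P(x,y\mid z)/(P(x\mid z)P(y\mid z))$ equals $2^{I(X;Y\mid\mathbf Z)}$ on the support of $P$. Hence four entropies determine every $f$-divergence from conditional independence, including Pearson's $\chi^2$ and total variation. Theorems 2–4 therefore hold with access to these statistics too.

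## 4 The complexity of score-based learning

### 4.1 Bounded degree

Without latent variables, a graph of fixed degree has Markov boundaries of bounded size and can be learned with $O(n^2)$ tests [15]. With latent variables, no bound of the form $f(d)\,n^{O(1)}$ is possible, even with exact scores.

**Theorem 2.** *Fix $d\ge7$. The score complexity of MAGs with $n$ vertices and maximum degree at most $d$ is*

1. *$\tilde\Omega(n^{\lceil d/2\rceil-2})$ if undirected edges are excluded, and*
2. *$\tilde\Omega(n^{d-5})$ if they are allowed.*

*Both bounds hold even if all Markov boundaries with respect to $\mathbf O$ are given.*

The hard graph has a well-connected trunk, which makes almost every set of logarithmic size avoidable. Below the trunk run three directed strands, tied together by latent confounders. Almost every larger set meets the end portions of all three strands, and then has a carrier that cannot be cut.

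The systems of Theorem 1 have very large alphabets. Against deterministic algorithms, they can be made much smaller.

**Proposition 1.** *For deterministic algorithms, part 1 of Theorem 2 holds even when each variable takes at most $n^{d/2}$ values.*

### 4.2 Exponential bounds

The exponential factor in the lower bound of [2] is not specific to constraint-based methods. Moreover, latent variables can force a nearly exhaustive search on a very simple skeleton.

**Theorem 3.**

1. *For $3\le\Delta<n$, DAGs with $\Delta^+_{\rm in}\le\Delta$ have score complexity $\Omega(2^\Delta/\Delta)$.*
2. *MAGs with a given skeleton $K_{2,n-2}$ have score complexity $\Omega(2^n/n)$, even without selection bias.*

The skeleton in part 2 is planar and triangle-free, and has treewidth two. There are only $2^n-1$ entropies, so that bound is tight up to a factor $O(n)$.

### 4.3 Small cliques

The *essential graph* of a DAG leaves undirected the edges whose orientation varies among equivalent DAGs. When its undirected cliques have size at most $s$, the algorithm of [8] uses $n^{O(s)}$ tests. Scores do not remove $s$ from the exponent.

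**Theorem 4.** *Fix $k\ge1$. Consider DAGs with clique number at most $2k+2$ whose essential graphs have undirected cliques of size at most $k+1$. Their score complexity is $\Omega((n/\log n)^k)$.*

### 4.4 When scores do help

**Proposition 2.** *For $m\ge2$ and $n=m(2m+3)$, there is a class of DAGs with $n$ vertices that can be learned from $4m$ entropies for every faithful system, but requires $\Omega(2^m)$ CI tests.*

The class is artificial and uses the cheat-sheet idea of [1]. Comparisons of scores reveal bits that encode the location of hidden separators. It shows that a lower bound for scores must use more than the difficulty of finding an independence.

## 5 Concluding remarks

We showed that a faithful distribution can conceal its graph from almost all entropy queries. On each class in Table 1, exact scores therefore improve on CI tests by at most a polynomial in the worst case. In particular, bounded-degree learning with latent variables has score complexity $n^{\Theta(d)}$.

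The bounds concern the nonparametric model, and the alphabets in our constructions grow with $n$. They do not cover Gaussian models or fixed alphabets, and they do not match the constants in all the exponents of Table 1. They do show that a superpolynomial saving in queries on these classes must rest on assumptions beyond faithfulness. We leave open the case of fixed alphabets, and whether scores and tests are polynomially related on every class closed under relabeling and vertex deletion.

# Appendix

## A Masking

### A.1 The auxiliary systems

**Proof of Lemma 1.** Take a rooted spanning tree of $\mathbf O\setminus\mathbf W$ whose edges are undirected or point away from the root. Since $\mathcal M$ is ancestral, an undirected edge cannot follow a directed one on a path from the root. Thus the undirected edges form a subtree containing the root, possibly the root alone.

Each vertex of this subtree draws a uniform bit. The selection variable on each of its edges is the sum of the bits at the two ends. Every other vertex of the tree copies its tree parent, and all remaining variables are zero. Given $\mathbf S=0$, the variables of $\mathbf O\setminus\mathbf W$ all equal one uniform bit, and those of $\mathbf W$ are constant. ∎

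The next two proofs share a construction. Let $\Gamma$ be a subgraph of $\mathcal G$, and let $\mathbf E$ be a set of its vertices containing all its sinks. Add a vertex $\star$ and an edge from each member of $\mathbf E$ to $\star$. Every vertex of $\Gamma$ now has an outgoing edge.

In topological order, each vertex of $\Gamma$ labels its outgoing edges with bits, uniformly subject to their sum being equal to the sum on its incoming edges. Its value is the vector of its outgoing labels. Variables outside $\Gamma$ are zero. We call this linear system the *flow* on $(\Gamma,\mathbf E)$.

The resulting labeling is uniform among those with even sum at every vertex of $\Gamma$. The sum at $\star$ is then even too. Hence the labeling is uniform on the cycle space of the extended graph.

**Proof of Lemma 2.** Take the flow in which $\mathbf E$ consists of $\mathbf W$ and the selection vertices of $\Gamma$. Selection vertices have no children in $\mathcal G$, so conditioning on $\mathbf S=0$ sets exactly their edges to $\star$ to zero. The labeling is then uniform on the cycle space of the connected graph $\Gamma^\star$, formed by $\Gamma$ and the edges from $\mathbf W$ to $\star$.

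Let $E_{\mathbf T}$ be the set of edges of $\Gamma^\star$ with tail in $\mathbf T$, and let $\kappa(\mathbf T)$ be the number of components of $\Gamma^\star-E_{\mathbf T}$. Restricting a labeling to $E_{\mathbf T}$ is a linear map whose kernel is the cycle space of $\Gamma^\star-E_{\mathbf T}$. The dimension of a cycle space is the number of edges, minus the number of vertices, plus the number of components. Therefore

$$H(\mathbf T)=|E_{\mathbf T}|+1-\kappa(\mathbf T).$$

For $X$ in $\Gamma$, let $a(X)$ be its out-degree in $\Gamma^\star$, reduced by one if $X$ is a source. Put $a(X)=0$ elsewhere. Let $\sigma(\mathbf T)$ count the sources of $\Gamma$ in $\mathbf T$. The formula in the lemma holds with

$$\rho(\mathbf T)=\kappa(\mathbf T)-1-\sigma(\mathbf T).$$

The sources in $\mathbf T$ are isolated in $\Gamma^\star-E_{\mathbf T}$, and $\star$ lies in a further component. Thus $0\le\rho\le N$, and clearly $0\le a\le N$.

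Suppose $\mathbf T$ does not cut $\Gamma$. The vertices other than these isolated sources are $\star$ and those of the nonempty connected graph $\Gamma_{\mathbf T}$. The vertex $\star$ is attached to $\Gamma_{\mathbf T}$ exactly when $\mathbf W\not\subseteq\mathbf T$. Hence $\rho(\mathbf T)=[\mathbf W\subseteq\mathbf T]$. ∎

The following is the construction of [9], in the form we need.

**Lemma 3.** *Every MAG has a faithful linear system. The product of a faithful system with any system on the same MAG is faithful.*

*Proof.* Let $X,Y$ be vertices of $\mathcal G$ joined by a path that is m-connecting given a set $\mathbf Z$ of vertices of $\mathcal G$. Form $\Gamma$ from this path by adding a shortest directed path from each collider to $\mathbf Z$. No vertex of $\mathbf Z$ has an outgoing edge in $\Gamma$, and all sinks lie in $\{X,Y\}\cup\mathbf Z$.

Take the flow in which $\mathbf E$ consists of $X$, $Y$ and the vertices of $\mathbf Z$ in $\Gamma$. The labels into $\star$ sum to zero. So, given $\mathbf Z$, the label of $X\to\star$ is determined by $Y$. This label is also uniform given $\mathbf Z$: flipping the cycle formed by the original path and $\star$ changes it without changing $\mathbf Z$. Therefore $I(X;Y\mid\mathbf Z)\ge1$.

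The product over all such triples has every required dependence. It has every required independence because it is a structural equation model on $\mathcal G$. In a linear system, the conditional laws for different values of $\mathbf S$ are translates of each other. Hence $I(X;Y\mid\mathbf Z,\mathbf S=0)=I(X;Y\mid\mathbf Z,\mathbf S)$, and (F2) gives faithfulness to $\mathcal M$.

The second assertion holds because conditional mutual information is nonnegative, adds under products, and vanishes at m-separations in every system. ∎

### A.2 Proof of Theorem 1

Let $H^0$ be the entropy function of the system from Lemma 3. Choose an integer $c\ge N$ that bounds $H^0$ for all canonical DAGs with at most $N$ vertices. Put

$$\Lambda=2^{N+1}c,\qquad h=\Lambda^{N+1}.$$

Split $\mathcal F$ into the family $\mathcal D$ of sets of size at most $t$ and the family $\mathcal U$ of larger sets. For $\mathbf W\in\mathcal D$, take the system of Lemma 1. For $\mathbf W\in\mathcal U$, take the system of Lemma 2 for the carrier in Definition 3, with functions $a_{\mathbf W},\rho_{\mathbf W}$. If $\mathbf W\in\mathcal U$ is a singleton, use the constant system instead. It has the same form, with $a_{\mathbf W}(X)=[X\in\mathbf W]$ and $\rho_{\mathbf W}(\mathbf T)=[\mathbf W\subseteq\mathbf T]$.

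Define integer weights recursively by

$$w_{\mathbf T}=\gamma(|\mathbf T|)+H^0(\mathbf T)-e(\mathbf T),\tag{1}$$

where

$$e(\mathbf T)=\begin{cases}\displaystyle\sum_{\mathbf W\in\mathcal D:\ \mathbf W\supsetneq\mathbf T}w_{\mathbf W},&\mathbf T\in\mathcal D,\\[3ex] \displaystyle\sum_{\mathbf W\in\mathcal U:\ |\mathbf W|<|\mathbf T|}w_{\mathbf W}\,\rho_{\mathbf W}(\mathbf T),&\mathbf T\in\mathcal U.\end{cases}$$

The recursion runs through $\mathcal D$ by decreasing size and through $\mathcal U$ by increasing size.

We claim that $0\le w_{\mathbf T}\le2\gamma(|\mathbf T|)$. Every $\mathbf W$ occurring in $e(\mathbf T)$ has $\gamma(|\mathbf W|)\le\gamma(|\mathbf T|)/\Lambda$. By induction,

$$0\le e(\mathbf T)\le 2^Nc\cdot\frac{2\gamma(|\mathbf T|)}{\Lambda}=\gamma(|\mathbf T|).$$

Since $0\le H^0(\mathbf T)\le c\le\gamma(|\mathbf T|)$, the claim follows.

Take the product of the faithful system with $w_{\mathbf W}$ copies of the system for each $\mathbf W\in\mathcal F$. Give each $X\in\mathbf O$ a further $h-\sum_{\mathbf W\in\mathcal U}w_{\mathbf W}a_{\mathbf W}(X)$ private uniform bits. This number is nonnegative, because the sum is at most $2^N\cdot2\Lambda^N\cdot c=h$. The resulting system is linear, and it is faithful by Lemma 3. With $\alpha=\sum_{\mathbf W\in\mathcal D}w_{\mathbf W}$, its entropy is

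$$H(\mathbf T)=\alpha+h|\mathbf T|+H^0(\mathbf T)-\sum_{\mathbf W\in\mathcal D}w_{\mathbf W}[\mathbf T\subseteq\mathbf W]-\sum_{\mathbf W\in\mathcal U}w_{\mathbf W}\rho_{\mathbf W}(\mathbf T).$$

Let $\mathbf T\in\mathcal F$. By opacity, $\rho_{\mathbf W}(\mathbf T)=[\mathbf W=\mathbf T]$ for every $\mathbf W\in\mathcal U$ with $|\mathbf W|\ge|\mathbf T|$.

- If $\mathbf T\in\mathcal D$, the second sum vanishes and the first equals $w_{\mathbf T}+e(\mathbf T)$.
- If $\mathbf T\in\mathcal U$, the first sum vanishes and the second equals $w_{\mathbf T}+e(\mathbf T)$.

In both cases, (1) gives the required value. If $t=0$, then $\mathcal D$ is empty and $\alpha=0$. ∎

## B Proofs

### B.1 Preliminary lemmas

**Lemma 4.** *Consider a random faithful system on MAGs from a class, such that each PAG has probability at most $1/3$. Suppose a fixed function $f$ satisfies $\Pr[H(\mathbf T)\ne f(\mathbf T)]\le\delta$ for every $\mathbf T$. Then the class has score complexity at least $1/(3\delta)$.*

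*Proof.* Fix the random choices of an algorithm that makes at most $q$ queries. Answering according to $f$, for at most $q$ queries, determines a fixed sequence of queries and at most one output. The actual run departs from this run with probability at most $q\delta$. The fixed output is correct with probability at most $1/3$. Averaging over the algorithm's choices gives $2/3\le q\delta+1/3$. ∎

**Proof of Corollary 1.** Relabel the system of Theorem 1 uniformly at random. A fixed query becomes a uniformly random set of the same size, so it has the prescribed entropy with probability at least $1-\delta$. The vertices of maximum degree form a nonempty proper subset, which has at least $n\ge3$ equally likely images. Hence each PAG has probability at most $1/3$. Apply Lemma 4. ∎

For a uniformly random $j$-subset $\mathbf T$ and a fixed set $\mathbf K$, we will use

$$\Pr[\mathbf K\subseteq\mathbf T]\le(j/n)^{|\mathbf K|},\qquad \Pr[\mathbf K\cap\mathbf T=\varnothing]\le(1-|\mathbf K|/n)^j.\tag{2}$$

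Let $\mathbf P,\mathbf C$ be nonempty sets of observed vertices such that each vertex of $\mathbf P$ is a parent of each vertex of $\mathbf C$. The *fan* from $\mathbf P$ to $\mathbf C$ is the subgraph formed by these edges.

**Lemma 5.** *The fan is a carrier for every $\mathbf W$ with $\mathbf C\subseteq\mathbf W\subseteq\mathbf P\cup\mathbf C$ and $|\mathbf W|\ge2$. Only supersets of $\mathbf P$ can cut it. If $|\mathbf C|=1$, no set cuts it.*

*Proof.* Its sources are $\mathbf P$ and its sinks are $\mathbf C$. The graph $\Gamma_{\mathbf T}$ is complete bipartite between $\mathbf P\setminus\mathbf T$ and $\mathbf C$. ∎

**The bounded-degree graphs.** Fix $k\ge3$. Every sufficiently large $n$ can be written as $n=k^2\ell+r$, where $\ell\ge6$ is a multiple of three and $\ell/2\le r\le\ell$. Put $m=k\ell$. The vertices are

- the *trunk* $A_0,\dots,A_{(k-1)m-1}$;
- the *backbone* $B_0,\dots,B_{m-1}$;
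- the *tail* $R_i=B_{m+i}$, for $0\le i<r$.

The vertex $B_i$ belongs to *strand* $i\bmod3$. The edges outside the trunk are:

1. $B_i\to B_{i+3}$ whenever both vertices exist;
2. $A_{i+jm}\to B_i$ for $0\le i<m$ and $0\le j\le k-2$;
3. $B_{i+j\ell}\to R_i$ for $0\le i<r$ and $1\le j\le k-1$;
4. $B_i\leftrightarrow B_{i+1}$ for $0\le i<m-1$, and $B_{(i-1)\bmod\ell}\leftrightarrow R_i$ for $0\le i<r$.

In the *directed version*, add $A_i\to A_j$ whenever $0<j-i\le k$. In the *undirected version*, divide the trunk into consecutive blocks of size $k$, make each block an undirected clique, and add all edges $A_i-A_{i+k}$.

**Lemma 6.** *Both versions are MAGs. Their maximum degrees are at most $2k+1$ and $k+4$, respectively. Every strand vertex has $k$ parents, except $B_0,B_1,B_2$, which have $k-1$.*

*Proof.* The parent counts follow from items 1–3. A backbone vertex has $k-1$ trunk parents, at most two edges from item 1, and at most two backbone spouses. It has at most one further edge: to a tail spouse if its index is below $\ell$, and from item 3 otherwise. Its degree is thus at most $k+4\le2k+1$. Tail degrees are at most $k+2$. Trunk degrees are at most $2k+1$ and $k+2$ in the two versions.

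Directed edges go from the trunk to a strand, or increase the index within the trunk or within one strand. Bidirected edges join different strands. In the undirected version, the trunk receives no arrowhead. Hence both graphs are ancestral.

Suppose $X,V_1,\dots,V_j,Y$ is an inducing path with $j\ge1$. The arrowhead at $V_1$ gives $V_1\notin\mathit{Anc}(X)$, so $V_1\in\mathit{Anc}(Y)$. Similarly, $V_j\in\mathit{Anc}(X)\setminus\mathit{Anc}(Y)$. In particular, $j\ge2$. The first edge cannot be $X\to V_1$, since this would make $V_j$ an ancestor of $Y$. The same argument applies to the last edge. So the path is bidirected and has at least three edges.

Each vertex on it is an ancestor of $X$ or $Y$, and therefore lies in the strand of $X$ or of $Y$. The path thus alternates between two strands, which we may write as $i$ and $i+1$ modulo three. One of $V_1,V_2$ lies in strand $i+1$ and has two spouses in strand $i$. But item 4 gives each vertex at most one spouse in the preceding strand. This is a contradiction, and (F1) completes the proof. ∎

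Call a set *critical* if it is the parent set of a strand vertex, or consists of $k$ among some $2k$ consecutive trunk vertices. There are $O(n)$ critical sets of size $k$ and three of size $k-1$.

**Lemma 7.** *In either version:*

1. *A set that contains no critical set is avoidable.*
2. *A set that meets the tail in each strand has a carrier that no set cuts.*

*Proof.* (1) Delete the set, and call the remaining vertices survivors. In the directed version, consecutive trunk survivors have indices differing by at most $k$, so they form a directed path. In the undirected version, consecutive blocks are joined by $k$ disjoint edges, at least one of which survives. Since blocks are cliques, the surviving trunk is connected.

In both cases, the first trunk survivor reaches all the others as Definition 1 requires. Every surviving strand vertex has a surviving parent, so it is reached as well, by induction on its index.

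(2) Let $\mathbf W$ be the set. Form $\Gamma$ from

- each strand up to its last vertex in $\mathbf W$, with the edges of item 1;
- the latent vertex, and its two edges, for each bidirected edge between these strand vertices;
- each trunk vertex of $\mathbf W$, with its edge to the backbone.

This subgraph contains $\mathbf W$ and the entire backbone. Its sinks are the last vertices of $\mathbf W$ on the three strands.

The backbone is a bidirected path, and each tail vertex has a spouse in it. So all strand vertices of $\Gamma$ are connected through edges whose tails are latent. None of these edges or vertices is deleted in $\Gamma_{\mathbf T}$. Each trunk vertex of $\Gamma$ is a source, so it is either deleted or remains attached to the backbone. Hence $\Gamma_{\mathbf T}$ is connected for every $\mathbf T$, including the empty set. ∎

### B.2 Main results

**Proof of Theorem 2.** Use either version of the graph above. Let $t=\lceil C\log n\rceil$, where $C$ is a sufficiently large constant depending on $k$. Let $\mathcal F$ consist of the nonempty sets of size at most $t$ that contain no critical set, and the larger sets that meet the tail in each strand. By Lemma 7, $\mathcal F$ is $t$-opaque.

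By (2), a random set of size at most $t$ lies outside $\mathcal F$ with probability at most

$$O(n)(t/n)^k+3(t/n)^{k-1}=O(n^{1-k}\log^k n).$$

The tail has $\Omega(n)$ vertices in each strand. For a larger set, the probability is therefore at most $3(1-\lfloor r/3\rfloor/n)^t\le n^{-k}$.

The skeleton is not regular, since some backbone vertices have degree at least $k+3$ and tail degrees are at most $k+2$. Corollary 1 gives the lower bound $\Omega(n^{k-1}/\log^k n)$. By Lemma 6, we may take $k=\lceil d/2\rceil-1$ in the directed version and $k=d-4$ in the undirected version.

Finally, every vertex outside the backbone has an edge with an arrowhead into the backbone. Any two vertices are therefore joined by a path whose interior vertices are all colliders, so they are dependent given all other observed vertices. Every Markov boundary consists of all other observed vertices and reveals nothing about the labeling. ∎

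**Proof of Proposition 1.** Use the directed version and the family $\mathcal F$ above. Let $\delta=\Theta(n^{1-k}\log^k n)$ be the bound just obtained. For a sufficiently small $\varepsilon>0$ depending only on the graph, define

$$g(j)=\tfrac52+2j-\varepsilon\gamma(j).$$

We first show that for any subfamily $\mathcal F'\subseteq\mathcal F$ of at most $q$ sets, there is a faithful system with at most $16(q+2)$ values per variable and $H(\mathbf T)=g(|\mathbf T|)$ on $\mathcal F'$. Split $\mathcal F'$ into $\mathcal D$ and $\mathcal U$ as in Appendix A.2.

Unfaithful parameters of a binary Bayesian network form a null set [13]. Choosing parameters near the uniform distribution gives a faithful binary system with

$$|\mathbf T|-\varepsilon\le H^0(\mathbf T)\le|\mathbf T|\qquad\text{for all }\mathbf T.$$

For $\mathbf W\in\mathcal U$, use the carrier of Lemma 7, so that $\rho_{\mathbf W}(\mathbf T)=[\mathbf W\subseteq\mathbf T]$ for all $\mathbf T$. Replace (1) by

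$$w_{\mathbf T}=\varepsilon\gamma(|\mathbf T|)+H^0(\mathbf T)-|\mathbf T|-e(\mathbf T).$$

Since $\gamma\ge\Lambda\ge2^{N+1}$, induction gives $0\le e(\mathbf T)\le\varepsilon\gamma(|\mathbf T|)/2$ and $0\le w_{\mathbf T}\le\varepsilon\gamma(|\mathbf T|)$.

We use these weights as probabilities. The vertex $A_0$ draws an index $J$, which is copied along directed edges to every observed variable. The index selects a system from one of two groups, each of total probability $1/2$.

- In the first group, the system of Lemma 1 for $\mathbf W\in\mathcal D$ has probability $w_{\mathbf W}$. The remaining probability goes to the system of Lemma 1 for the empty set.
- In the second group, the flow for $\mathbf W\in\mathcal U$ has probability $w_{\mathbf W}$. Its carrier has $a_{\mathbf W}\le2$, so we re-encode and pad each observed variable to two bits, obtaining entropy $2|\mathbf T|-[\mathbf W\subseteq\mathbf T]$. The remaining probability goes to the system in which each observed variable has two private uniform bits.

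In each flow, a latent vertex only supplies one uniform bit to its two children. It can do so without knowing $J$, so this mixture is a system on the same MAG. For small $\varepsilon$, the probabilities are valid and $1\le H(J)\le2$. Append an independent biased bit to $J$ to make $H(J)=2$.

The product of this mixture with the binary system is faithful by Lemma 3, and has at most $2(q+2)\cdot4\cdot2$ values per variable. Every nonempty set of observed variables determines $J$. Hence, for $\mathbf T\in\mathcal F'$,

$$H(\mathbf T)=H^0(\mathbf T)+2+\tfrac12+|\mathbf T|-w_{\mathbf T}-e(\mathbf T)=g(|\mathbf T|).$$

Now suppose a deterministic algorithm makes at most $q=\lfloor1/(2\delta)\rfloor$ queries. Answer up to $q$ of its queries according to $g$. At least half of all relabelings place every queried set in $\mathcal F$. Each PAG arises from at most a third of the relabelings, so two of these are not Markov equivalent. For each of the two, apply the construction with $\mathcal F'$ equal to the queried sets. The algorithm receives identical answers and fails on one of them. Finally, $16(q+2)\le n^{d/2}$ for large $n$. ∎

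**Proof of Theorem 3.** In both parts, fix two vertices $X,Y$ and a set $\mathbf A$ of $p\ge2$ further vertices. Choose a nonempty $\mathbf Z\subseteq\mathbf A$ uniformly at random. Call $\mathbf W$ *internal* if $\{X,Y\}\subseteq\mathbf W\subseteq\mathbf Z\cup\{X,Y\}$. Call it *exceptional* if it is internal and omits at most one vertex of $\mathbf Z$. A fixed set is exceptional for at most $p+1$ choices of $\mathbf Z$.

In both constructions, every vertex of $\mathbf Z$ is a parent of $X$ and $Y$. An internal set has the fan from $\mathbf Z$ to $\{X,Y\}$ as a carrier. If the set is not exceptional, its size is at most $|\mathbf Z|$. By Lemma 5, the only set of no greater size that can cut this carrier is $\mathbf Z$ itself.

*Part 1.* Take $p=\Delta-1$. Order the vertices as $\mathbf Z,X,Y,\mathbf A\setminus\mathbf Z$, and include all forward edges except $X\to Y$. Each vertex has at most $\Delta$ parents. To reach order $n$, add isolated independent bits, whose contribution to every entropy is known. We ignore them below.

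If $\mathbf W$ is not internal, its last vertex is a child of all its other vertices. When $|\mathbf W|\ge2$, Lemma 5 gives a carrier that cannot be cut. Thus the family of all nonempty sets other than $\mathbf Z$ and the exceptional sets is $0$-opaque. Theorem 1 gives its members the entropy $f(\mathbf T)=h|\mathbf T|-\Lambda^{|\mathbf T|}$, which does not depend on $\mathbf Z$.

*Part 2.* Take $p=n-2$. Include $X\leftarrow A\to Y$ for $A\in\mathbf Z$, and $X\leftrightarrow A\leftrightarrow Y$ for $A\in\mathbf A\setminus\mathbf Z$. This graph is ancestral. It is a MAG because $\mathbf Z$ separates $X,Y$ and the empty set separates each pair in $\mathbf A$.

Let $\mathcal F$ contain all singletons and all non-exceptional sets that meet $\{X,Y\}$. Suppose $\mathbf W\in\mathcal F$ has at least two elements. If it is internal, then $|\mathbf Z|\ge2$, so $\mathbf Z\notin\mathcal F$ and the fan above is suitable.

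Otherwise, take the canonical DAG of the subgraph induced by $\mathbf W$ as the carrier. If $\mathbf W$ contains just one of $X,Y$, this is a star with some edges replaced by latent parents, and it cannot be cut. If it contains both, then it also contains some $A\in\mathbf A\setminus\mathbf Z$. The path $X\leftarrow L\to A\leftarrow L'\to Y$ survives in every $\Gamma_{\mathbf T}$, and every other surviving vertex stays connected to it. Hence $\mathcal F$ is $0$-opaque.

Apply Theorem 1 with $N=3n$. The vertices of $\mathbf A$ have disjoint ancestor sets in $\mathcal G$, so they are mutually independent. Thus every non-exceptional set has entropy

$$f(\mathbf T)=\begin{cases}(h-\Lambda)|\mathbf T|,&\mathbf T\subseteq\mathbf A,\\ h|\mathbf T|-\Lambda^{|\mathbf T|},&\text{otherwise,}\end{cases}$$

again independently of $\mathbf Z$.

*Conclusion.* In both parts, $\mathbf Z$ is the only subset of $\mathbf A$ that separates $X$ and $Y$. Distinct choices therefore give distinct PAGs. Lemma 4 applies with $\delta=(p+1)/(2^p-1)$ and gives both bounds. ∎

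**Proof of Theorem 4.** Partition the vertices into $\mathbf K,\mathbf A,\mathbf B,\mathbf R$, in this order, with $|\mathbf K|=|\mathbf R|=k$ and $|\mathbf A|,|\mathbf B|\ge n/3$. Include all forward edges except those inside $\mathbf A$ and inside $\mathbf B$. The skeleton is not regular, and its clique number is $2k+2$.

Every edge from $\mathbf A$ to $\mathbf B$, or from $\mathbf A\cup\mathbf B$ to $\mathbf R$, lies in a v-structure, that is, a collider with non-adjacent parents. Equivalent DAGs have the same v-structures, so these edges are directed in the essential graph. So is every edge from $K\in\mathbf K$ to $R\in\mathbf R$: reversing it would force, by acyclicity, a new v-structure $A\to K\leftarrow A'$ with $A,A'\in\mathbf A$. An undirected clique therefore lies in $\mathbf R$, or consists of vertices of $\mathbf K$ and at most one other vertex. Its size is at most $k+1$.

Lemma 5 provides a carrier for each $\mathbf W$ with $|\mathbf W|\ge2$.

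- If $\mathbf W$ meets $\mathbf R$ or lies in $\mathbf K$, use the fan from its other vertices to its last vertex. No set cuts it.
- Otherwise, if $\mathbf W$ meets $\mathbf B$, use the fan from $\mathbf K\cup\mathbf A$ to $\mathbf W\cap\mathbf B$. Only supersets of $\mathbf K\cup\mathbf A$ can cut it.
- Otherwise, use the fan from $\mathbf K$ to $\mathbf W\cap\mathbf A$. Only supersets of $\mathbf K$ can cut it.

Put $u=\lceil k\log_{3/2}n\rceil$. Let $\mathcal F$ consist of

- the nonempty sets of size at most $u$ that do not contain $\mathbf K$;
- the sets of size in $(u,n-u]$ that meet $\mathbf B$ and do not contain $\mathbf A$;
- the sets of size greater than $n-u$ that meet $\mathbf R$.

Sets of the first kind cut none of the carriers. Sets of the second kind use one of the first two carriers, and can cut only the third. Sets of the third kind use the first carrier. Hence $\mathcal F$ is $0$-opaque.

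Apply (2) to a random set and to its complement. At each size, the fraction of sets outside $\mathcal F$ is at most $\max\{(u/n)^k,\,2(2/3)^u\}=O((\log n/n)^k)$. Corollary 1 completes the proof. ∎

**Proof of Proposition 2.** We define one DAG for each $b\in\{0,1\}^m$. It has $m$ components. Component $i$ consists of a vertex $X_i$ and two sets $\mathbf U_i^0,\mathbf U_i^1$, each indexed by $\{0,\dots,m\}$. Let $\mathbf Z_i\subseteq\mathbf U_i^{b_i}$ consist of the vertices indexed by $\{0\}\cup\{j:b_j=1\}$. Order the component as

$$\mathbf Z_i,\quad X_i,\quad\mathbf U_i^{1-b_i},\quad\mathbf U_i^{b_i}\setminus\mathbf Z_i.$$

Include all forward edges except those between $X_i$ and $\mathbf U_i^{1-b_i}$.

The set $\mathbf Z_i$ separates $X_i$ from $\mathbf U_i^{1-b_i}$. In every faithful system,

$$H(X_i\mid\mathbf U_i^{b_i})\le H(X_i\mid\mathbf Z_i)=H(X_i\mid\mathbf Z_i\cup\mathbf U_i^{1-b_i})<H(X_i\mid\mathbf U_i^{1-b_i}).$$

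The last inequality is strict because $\mathbf Z_i$ contains a parent of $X_i$. Four entropies thus determine $b_i$, and $4m$ determine the DAG.

Now consider a CI test between two vertices, with conditioning set $\mathbf C$. Its answer is the same for all $b$ unless the pair is $X_i$ and some $U\in\mathbf U_i^0\cup\mathbf U_i^1$. In that case, independence requires $U\in\mathbf U_i^{1-b_i}$, which determines $b_i$. It also requires $\mathbf C$ to contain all common parents and no common child of the pair. This means $\mathbf C\cap\mathbf U_i^{b_i}=\mathbf Z_i$, which determines $b$.

Each such test therefore reports independence for at most one $b$. A test between sets whose answer depends on $b$ contains such a pair, so the same holds for it. Distinct values of $b$ give distinct skeletons. The argument of Lemma 4, with $b$ uniform, shows that at least $2^m/3$ tests are necessary. ∎
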